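# Compressed Eigenvalues Follow the Zeros of the Expected Characteristic Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anomaly detection on compressed data depends on how a random projection changes the principal eigenvalues of a covariance matrix. For $M$ Gaussian measurements and $K$ principal components, Pham, Saha, Lazarescu and Venkatesh gave a bound whose leading term is of order $\lambda_1\sqrt{K/M}$. We show that this change is deterministic up to a much smaller error. For every covariance matrix, the $K$ leading compressed eigenvalues agree with the zeros of an explicit polynomial to relative error $O(\sqrt{\ln(K_*/\delta)/M})$, with probability $1-\delta$. Here $K_*\le M$ is an effective number of components, and $M$ need only exceed a constant multiple of $K+\ln(K_*/\delta)$. No eigengap, regularity condition or restriction on the ambient dimension is required. For rank $K$ and $K\ln(K/\delta)=o(M)$ we also find the exact asymptotic constant: the error is at most $(2+o(1))\sqrt{\ln(K/\delta)/M}$, and no deterministic prediction does better in the worst case.

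## I. Introduction

Volume anomalies in a network are commonly detected by principal component analysis (PCA) of the link traffic. When the number of links $N$ is large, the traffic can first be reduced to $M\ll N$ random measurements. The principal subspace and the alarm threshold are then computed from the compressed covariance matrix, so one needs to know where its eigenvalues lie.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues before compression and $\xi_1\ge\xi_2\ge\cdots$ those after it. For a $K$-dimensional signal in weak noise, Theorem 1 of Pham et al. [1] states that, with probability $1-\delta$,
$$|\lambda_i-\xi_i|\le\sqrt2\,\lambda_1\Big(3\sqrt{K/M}+\sqrt{M/N}+3\sqrt{2\ln(1/\delta)/M}\Big),\qquad i\le K.\tag{1}$$
Later work replaced $\lambda_1$ by $\lambda_i$. The term $\sqrt{K/M}$ cannot be removed, since $K$ equal eigenvalues do spread by that much. However, a bound of this kind does not tell us how far a given eigenvalue moves, or in which direction.

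We answer both questions for every spectrum. We compare $\xi_i$ with the $i$th zero $\gamma_i$ of the expected characteristic polynomial, which is an explicit function of the $\lambda_k$. In the error that remains, the number of components is replaced by its logarithm. The error is relative to each eigenvalue, however small, and $N$ does not enter. The proof rests on exact inequalities between moments of the random eigenvalues and the zeros for a slightly different number of measurements.

Section II reviews earlier work and Section III sets up the problem. Section IV states the results, Section V gives examples, and Section VI concludes. The proofs are in the appendices.

## II. Related Work

The nonzero $\xi_i$ are also the nonzero eigenvalues of a Gaussian sample covariance matrix with $M$ samples. Koltchinskii and Lounici [2] determined its operator norm error. Bounds for individual eigenvalues were given by Gittens and Tropp [3] and by Barzilai and Shamir [4]. For rank $R\le M$, the latter obtain $|\xi_i/\lambda_i-1|\le2\epsilon+\epsilon^2$ with $\epsilon=\sqrt{R/M}+\sqrt{2\ln(2/\delta)/M}$. Swartworth and Woodruff [5] subtract a trace term and obtain the additive error $O\big((\sum_k\lambda_k^2/M)^{1/2}\big)$. For $K$ comparable eigenvalues, all these bounds are of order at least $\lambda_1\sqrt{K/M}$. Ding and Kolaczyk [6] study the compressed detection statistic in a spiked model.

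Finer results are available under additional assumptions. Jirak and Wahl [7] use relative eigengaps, and Dinh, Le and Ho [8] treat a separated leading block of bounded size. The rigidity theorem of Knowles and Yin [9] is sharper than our bounds where it applies, but it requires comparable dimensions and a regular spectrum. Bandeira, Cipolloni, Schröder and van Handel [10] compare the spectrum of an arbitrary Gaussian matrix with a free model in Hausdorff distance. In our setting their error term for the singular values is of order at least $\sqrt{\lambda_1}M^{-1/4}$, and it does not match eigenvalues by index. Cheng [11] gives dimension-free deterministic equivalents for the empirical spectral distribution.

The polynomial we use comes from the theory of finite free convolution of Marcus, Spielman and Srivastava [12]. Gorin and Marcus [13] showed that the eigenvalues of random corners freeze at the zeros of derivatives as the inverse temperature tends to infinity. Our comparison follows the same corners, for real matrices of finite size.

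We also borrow the barrier method [14], the extremal argument of Hoeffding [15], the Dixon–Anderson density [16], Markov's theorem for Angelesco systems [17], and Epstein's concavity theorem [18]. To our knowledge, Theorems 1–4 are new.

## III. Background and Problem Identification

### A. Compressed covariance

Let $\Sigma$ be an $N\times N$ positive semidefinite matrix of rank $R$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. The sensing matrix $\Phi\in\mathbb R^{M\times N}$ has independent $\mathcal N(0,1/M)$ entries, and $\xi_1\ge\dots\ge\xi_M$ are the eigenvalues of $\Phi\Sigma\Phi^T$.

The variance used in [1] is $1/N$. That choice multiplies every $\xi_i$ by $M/N$, so we read (1) in the normalization $1/M$, which preserves the expected trace.

### B. The expected characteristic polynomial

Write $D=d/dx$, let $e_k$ be the $k$th elementary symmetric polynomial, and put
$$p_n(x)=\prod_{k=1}^N(1-\lambda_kD)\,x^n=\sum_{k=0}^n(-1)^ke_k(\lambda)\frac{n!}{(n-k)!}\,x^{n-k}.$$
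For a standard Gaussian vector $v$ we have $\mathbb E\det(xI-S-\lambda vv^T)=(1-\lambda D)\det(xI-S)$. Hence $p_M$ is the expected characteristic polynomial of $M\Phi\Sigma\Phi^T$. Note also that $p_n'=np_{n-1}$.

The zeros $g_1(n)\ge\dots\ge g_n(n)$ of $p_n$ are real and nonnegative, and exactly $\min(n,R)$ are positive (Appendix 1). Our prediction for $\xi_i$ is
$$\gamma_i=g_i(M)/M.$$

## IV. Proposed Approach and Analysis

### A. Location of the compressed eigenvalues

Let $0<\delta<1$. For $K\le\min(M,R)$ define
$$K_*=\min\Big\{M,\ K+\sum_{k>K}\lambda_k/\lambda_K\Big\}.$$

**Theorem 1:** *Let $L=\ln(9K_*/\delta)$ and suppose that $\sqrt M>\sqrt K+3\sqrt L$. With probability at least $1-\delta$,*
$$\max_{i\le K}\Big|\ln\frac{\xi_i}{\gamma_i}\Big|\le\varepsilon:=\frac{\sqrt{8L}}{\sqrt M-\sqrt K-3\sqrt L}.$$

*Remarks:* The noise need not be weak, and $\lambda_K$ need not be separated from $\lambda_{K+1}$. The next result covers the residual eigenvalues as well, apart from logarithmically many at the lower end.

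**Theorem 2:** *Let $\bar R=\min(M,R)$ and $L=\ln(4\bar R^2/\delta)$. With probability at least $1-\delta$,*
$$\Big|\ln\frac{\xi_i}{\gamma_i}\Big|\le7\sqrt{\frac{L}{M-i+1}}\qquad\text{for all }i\le\bar R\text{ with }M-i+1\ge9L.$$

To state optimality, let $\varepsilon^*(M,K,\delta)$ be the infimum of the numbers $\epsilon$ with the following property. For every $\Sigma$ of rank $K$ there are deterministic $c_1,\dots,c_K>0$, which may depend on $\Sigma$, such that $\max_{i\le K}|\ln(\xi_i/c_i)|\le\epsilon$ with probability at least $1-\delta$.

**Theorem 3:** *If $\delta\le1/2$, $K/\delta\to\infty$ and $K\ln(K/\delta)=o(M)$, then*
$$\varepsilon^*(M,K,\delta)=(2+o(1))\sqrt{\frac{\ln(K/\delta)}M}.$$
*The choice $c_i=\gamma_i$ attains this asymptotic value, uniformly in $\Sigma$.*

### B. Comparison with the original eigenvalues

**Lemma 1:** *For $i\le\min(n,R)$,*
$$\sup_{0<\omega<\lambda_i}\omega\Big(n-\sum_{k<i}\frac{\lambda_k}{\lambda_k-\omega}\Big)\le g_i(n)\le\inf_{\omega>\lambda_i}\omega\Big(n+\sum_{k>i}\frac{\lambda_k}{\omega-\lambda_k}\Big).\tag2$$
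*In particular, with $\tau_i=\sum_{k>i}\lambda_k/\lambda_i$,*
$$(\sqrt n-\sqrt{i-1})^2\le g_i(n)/\lambda_i\le(\sqrt n+\sqrt{\tau_i})^2.\tag3$$

Theorem 1 and Lemma 1 immediately give the following.

**Corollary 1:** *On the event of Theorem 1, for all $i\le K$,*
$$|(\xi_i-\lambda_i)-(\gamma_i-\lambda_i)|\le(e^\varepsilon-1)\gamma_i,$$
$$e^{-\varepsilon}\Big(1-\sqrt{(i-1)/M}\Big)^2\le\frac{\xi_i}{\lambda_i}\le e^\varepsilon\Big(1+\sqrt{\tau_i/M}\Big)^2.$$

*Remarks:* Suppose $K_*+\ln(1/\delta)$ is at most a small multiple of $M$. The second line then gives $|\xi_i-\lambda_i|\le C\lambda_i\sqrt{(K_*+\ln(1/\delta))/M}$, the familiar relative form of (1). The improvement is the first line, which determines the signed change.

### C. Analysis

The theorems follow from two results. The first compares moments with zeros.

**Theorem 4:** *Let $s\ge1$ be an integer and let $\ell=2s$. Then*
$$\mathbb E\sum_{j=i}^M(M\xi_j)^s\le\sum_{j=i}^{M+\ell}g_j(M+\ell)^s\qquad(i\le M),\tag4$$
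$$\mathbb E\sum_{j=1}^i(M\xi_j)^{-s}\le\sum_{j=1}^ig_j(M-\ell)^{-s}\qquad(i\le\min(M-\ell,R)).\tag5$$
*If $\nu_0=M-R-2s>0$, both inequalities also hold for every integer $\ell$ with*
$$s+1+s\max\{4s/\nu_0,\ 2Rs^2/\nu_0^2\}\le\ell\le2s.$$

The second says that one additional measurement moves each zero very little.

**Lemma 2:** *For $i\le\min(n,R)$,*
$$0\le\ln\frac{g_i(n+1)}{g_i(n)}\le\min\Big\{\frac1{(\sqrt n-\sqrt{i-1})^2},\ \frac\pi{n-i+1}\Big\}.$$

*Remarks:* Markov's inequality costs $L/s$, and changing $M$ by $\ell$ costs about $\ell/M$. Balancing the two gives the constant $\sqrt8$ when $\ell=2s$, and the constant $2$ when $\ell\approx s$.

## V. Examples

### A. Number of measurements

By Theorem 1, the $K$ principal eigenvalues are predicted within a factor $e^{\pm\epsilon}$ once
$$\sqrt M\ge\sqrt K+(3+\sqrt8/\epsilon)\sqrt L.$$
Thus $M=O(K+\epsilon^{-2}L)$ suffices. A bound of the form (1) needs $M$ of order $\epsilon^{-2}K$ to confine them to intervals of comparable width.

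### B. A slowly decaying spectrum

Let $\lambda_k=e^{-k/K}$ for $k\le N$, where $N\ge K\ge2$ and $K=o(M)$. Then $K_*\le2K$. Take $\omega=\lambda_ie^{\pm K/M}$ in (2). Comparison with an integral bounds both sums by $K+K\ln(1+M/K)$ when $i\le K$. For fixed $\delta$, Theorem 1 therefore gives
$$\max_{i\le K}\Big|\frac{\xi_i}{\lambda_i}-1\Big|=O\Big(\frac KM\ln\frac MK+\sqrt{\frac{\ln K}M}\Big).$$
For $K\approx\sqrt M$ this is $O(M^{-1/2}\ln M)$, whereas $\sqrt{K/M}\approx M^{-1/4}$. The gain here is in the quantity bounded in (1).

## VI. Conclusion

Gaussian compression sends each principal eigenvalue close to a zero of an explicit polynomial. The relative error depends only logarithmically on the number of components, and at low rank we have found its exact asymptotic worst-case size. We have not determined the best constant when the rank is comparable to $M$ or larger. The proof uses rotation invariance, so it does not cover sparse or binary sensing matrices.

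## Appendix 1: Proof of Lemma 1

Let $p$ have degree $n$ and nonnegative zeros. Then
$$\rho(x):=\frac{p(x)}{p'(x)}=\frac xn+c-\sum_j\frac{b_j}{x-y_j},\qquad b_j>0,$$
with one pole between each two consecutive distinct zeros of $p$. Thus $\rho$ increases on each branch. It is convex to the left of all poles and concave to their right.

For $\lambda>0$, the zeros of $(1-\lambda D)p$ are the solutions of $\rho=\lambda$, together with the multiple zeros of $p$, whose multiplicities drop by one. So each zero increases with $\lambda$, and the new zeros interlace the old ones.

By induction, $p_n$ has $\min(n,R)$ positive zeros, all simple, and its other zeros are $0$. Since the factors commute, $g_i(n)$ is nondecreasing in every $\lambda_k$. Interlacing gives
$$g_i(n;\lambda_1,\dots,\lambda_i)\le g_i(n),\qquad g_{i+j}(n)\le g_j(n;\lambda_{i+1},\dots,\lambda_N).\tag6$$

We now use a barrier argument in the style of [14]. Where $pp'\ne0$, the equation $(1-\lambda D)(1-\omega D)p=0$ reads
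$$(\rho-\lambda)(\rho-\omega)=\lambda\omega\rho'.\tag7$$

First let $0<\lambda<\omega$. Let $x_0<x$ be the largest zeros of $(1-\omega D)p$ and $(1-\lambda D)(1-\omega D)p$. Concavity gives $\rho(x)-\omega\ge(x-x_0)\rho'(x)$. Hence (7) gives $x-x_0\le\lambda\omega/(\omega-\lambda)$.

Next let $\lambda>\omega>0$, and suppose $(1-\omega D)p$ vanishes at $0$. Let $x_0>x$ be the smallest positive zeros of the same two polynomials. They lie to the left of all poles, so $\omega-\rho(x)\ge(x_0-x)\rho'(x)$. Hence $x_0-x\le\lambda\omega/(\lambda-\omega)$.

Start from $(1-\omega D)x^n$, whose positive zero is $n\omega$. Apply the factors with $k>i$ in the first case and those with $k<i$ in the second. With (6) and monotonicity in $\lambda_i$, this proves (2).

For (3), use $\lambda_k/(\lambda_k-\omega)\le\lambda_i/(\lambda_i-\omega)$ for $k<i$ and $\omega-\lambda_k\ge\omega-\lambda_i$ for $k>i$, and optimize over $\omega$. ∎

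## Appendix 2: Proof of Lemma 2

The lower bound is Rolle's theorem. Put $d=n-i+1$.

*Step 1: reduction to equal eigenvalues.* We adapt the argument of [15]. Allow unordered $\lambda\in[0,\infty]^N$. After each factor is divided by $1+\lambda_k$, an infinite entry acts as $-D$. If $b<i$ entries are infinite, define $g_i(n)$ as $g_{i-b}(n-b)$ for the finite entries. If $b\ge i$, put $g_i(n)=\infty$. This extension is continuous, by continuity of zeros and (3).

The set $\{g_i(n)=1\}$ is therefore compact, and $g_i(n+1)$ has a finite maximum $y^*$ on it. By homogeneity, $y^*$ is the largest possible ratio.

Call an entry free if it lies in $(0,\infty)$. Choose a maximizer with the fewest free entries. By minimality, the maximizers with the same zero and infinite entries form a compact set. In this set, choose one that maximizes $e_1^2+e_2^2$, evaluated on the free entries.

Suppose two free entries differ. Their sum and product are then local coordinates, in which $p_n(1)$ and $p_{n+1}(y^*)$ are affine. Move along a line on which $p_n(1)=0$. Positive zeros are simple, so $g_i(n)=1$ nearby.

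If $p_{n+1}(y^*)$ were not constant on this line, the implicit function theorem would give $g_i(n+1)>y^*$ on one side. So all nearby points of the line are maximizers. But $e_1^2+e_2^2$ is strictly convex along the line, which contradicts our choice.

All free entries are therefore equal. Removing the infinite entries preserves $d$ and does not decrease $\sqrt n-\sqrt{i-1}$. After rescaling, we may assume that the maximizer consists of $k\ge i$ entries equal to $1$. Then $p_n=(1-D)^kt^n$, and comparing coefficients gives Laguerre's equation
$$tp_n''+(k-n+1-t)p_n'+np_n=0.\tag8$$
Write $x=g_i(n)$ and $y=g_i(n+1)$.

*Step 2: the first bound.* We claim that $y\le x+1$. If $k=1$, then $x=n$ and $y=n+1$. Otherwise, replace two entries by $1\pm\sqrt\epsilon$. This subtracts $\epsilon D^2(1-D)^{k-2}t^n$ from $p_n$.

Differentiate $(1-\lambda D)^kt^n=\lambda^np_n(t/\lambda)$ twice at $\lambda=1$ to get
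$$k(k-1)D^2(1-D)^{k-2}t^n=n(n-1)p_n-2(n-1)tp_n'+t^2p_n''.$$
Together with (8), this gives, at $\epsilon=0$,
$$\partial_\epsilon\ln x=\frac{x-n-k+1}{k(k-1)},\qquad\partial_\epsilon\ln y=\frac{y-n-k}{k(k-1)}.$$
Maximality of $y/x$ forces $y\le x+1$. By (3), $\ln(y/x)\le1/x\le(\sqrt n-\sqrt{i-1})^{-2}$.

*Step 3: the second bound.* Put $P=p_{n+1}$ and $\alpha=k-n-1$.

Suppose first that $x\ge\alpha$. On $(x,y)$ the function $w=-tP'/P$ is positive and runs from $0$ to $\infty$. By (8),
$$tw'=w^2+(t-\alpha)w+(n+1)t\ge w^2+nx.$$
Hence $\ln(y/x)\le\pi/(2\sqrt{nx})$. By (3), $\sqrt{nx}\ge\sqrt n(\sqrt n-\sqrt{i-1})\ge d/2$, as required.

Now suppose that $x<\alpha$. Then $P$ has $n+1$ positive zeros, and $y_-=g_{i+1}(n+1)<x$ is the $d$th from the left. As a function of $\tau=\ln t$, the function $u=t^{\alpha/2}e^{-t/2}P(t)$ satisfies
$$u_{\tau\tau}+\tfrac14Q(t)u=0,\qquad Q(t)=(4n+6)t-(t-\alpha)^2.$$
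Also $u,u_\tau\to0$ as $\tau\to-\infty$.

The ratio $Q(t)/t$ increases on $(0,\alpha]$. We must have $Q(y_-)>0$, since otherwise $|u|$ would be convex up to its first zero. Put $\kappa^2=Q(y_-)/y_-$, so that $Q(t)<\kappa^2t$ for $t<y_-$.

The Bessel function $v=J_0(\kappa e^{\tau/2})$ solves $v_{\tau\tau}+\frac14\kappa^2tv=0$, and its Wronskian with $u$ vanishes at $-\infty$. By Sturm comparison, $v$ has at least $d$ zeros with $t\le y_-$. The $d$th positive zero of $J_0$ exceeds $(d-\frac14)\pi$ [19, Ch. XV]. Hence $\sqrt{Q(y_-)}\ge\frac34\pi d$.

Finally, $Q$ increases on $[y_-,y]$, because $y\le x+1<\alpha+1$. A second Sturm comparison gives
$$\ln\frac yx\le\ln\frac y{y_-}\le\frac{2\pi}{\sqrt{Q(y_-)}}\le\frac8{3d}<\frac\pi d.\qquad∎$$

## Appendix 3: Removing One Dimension

Let $a\in[0,\infty)^m$ and $\chi(x)=\prod_k(x-a_k)$. For $\|u\|\le1$ put $C=(I-uu^T)^{1/2}$. The eigenvalues of $C\operatorname{diag}(a)C$ are nondecreasing in $a$. They are the zeros of
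$$x\chi(x)\Big(\frac{1-\|u\|^2}x+\sum_k\frac{u_k^2}{x-a_k}\Big).\tag9$$
For $\nu\ge0$ we list them in decreasing order for two choices of $u$.

- The deterministic vector $z^\nu(a)$ corresponds to $u_k=(m+\nu)^{-1/2}$. Its entries are the zeros of $\nu\chi+x\chi'$.
- The random vector $r^\nu(a)$ corresponds to $u_k^2=w_k/(w_0+\dots+w_m)$. Here the $w_k$ are independent chi-square variables, $w_0$ with $\nu$ degrees of freedom and the others with one.

By (9), deleting a zero entry of $a$ and raising $\nu$ by one only deletes a zero from either vector, in law in the random case.

**Lemma 3:** *Let $s\ge1$ be an integer. Suppose that $\ell=2s$, or that $\nu>0$ and $s+1+\eta s\le\ell\le2s$, where $\eta=\max\{4s/\nu,\,2ms^2/\nu^2\}$. Then, for all $i\le m$,*
$$\mathbb E\sum_{j\ge i}r^\nu_j(a)^s\le\sum_{j\ge i}z_j^{\nu+\ell}(a)^s,\qquad\mathbb E\sum_{j\le i}r_j^{\nu+2s}(a)^{-s}\le\sum_{j\le i}z_j^{\nu+2s-\ell}(a)^{-s}.$$

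*Proof.* By continuity and Fatou's lemma, we may assume $\nu>0$ and $a_1>\dots>a_m>a_{m+1}:=0$. Put
$$I_k=(a_{k+1},a_k),\qquad\phi_\nu(x)=x^{\nu/2-1}|\chi(x)|^{-1/2}.$$
The Dixon–Anderson theorem [16, §4.2] states that $r^\nu(a)$ has density proportional to $\prod_{j<k}(x_j-x_k)\prod_k\phi_\nu(x_k)$ on $I_1\times\dots\times I_m$.

For every polynomial $v$,
$$\int_{I_k}\big[(\nu\chi+x\chi')v+2x\chi v'\big]\phi_\nu=0\qquad(k\le m),\tag{10}$$
because the integrand is the derivative of $\pm2x^{\nu/2}|\chi|^{1/2}v$.

*Step 1: zeros attached to a weight.* Let $\mu$ be a positive integrable weight on $\bigcup I_k$. A polynomial $q$ with $\int_{I_k}q\mu=0$ has a zero in $I_k$. So $q\mapsto(\int_{I_k}q\mu)_k$ is a bijection from polynomials of degree less than $m$ onto $\mathbb R^m$.

Hence there is a unique monic $P_\mu$ of degree $m$ for which all these integrals vanish. It has one zero $Z_k(\mu)$ in each $I_k$, depending continuously on the moments of $\mu$ over the intervals. By (10), $Z(\phi_\nu)=z^\nu(a)$.

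We need a case of Markov's theorem (see [17]):
$$Z(h\mu)\ge Z(\mu)\quad\text{entrywise, if $h$ is positive, bounded and nondecreasing.}\tag{11}$$
Here is a short proof. For $\zeta\in\prod\bar I_k$, let $T_k^\mu(\zeta)$ be the mean of $x$ under the weight $\mu(x)\prod_{l\ne k}|x-\zeta_l|$ on $I_k$. The continuous map $T^\mu$ has $Z(\mu)$ as its only fixed point.

Multiplying a weight by a nondecreasing function cannot lower its mean, and increasing some $\zeta_l$ is such a multiplication. So $T^{h\mu}$ is monotone and $T^{h\mu}\ge T^\mu$. Its iterates from $Z(\mu)$ therefore increase to $Z(h\mu)$, which proves (11).

*Step 2: intermediate points.* Let $h_t(x)=(x^s-t^s)/(x-t)$, a polynomial in $x$ and $t$. The continuous map $t\mapsto Z_j(h_t\phi_\nu)$ sends $\bar I_j$ into $I_j$, so it has a fixed point $t_j\in I_j$.

Put $q_j=P_{h_{t_j}\phi_\nu}/(x-t_j)$. This polynomial is monic of degree $m-1$, has one zero in each $I_k$ with $k\ne j$, and satisfies
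$$\int_{I_k}q_j(x)(x^s-t_j^s)\phi_\nu=0\qquad(k\le m).\tag{12}$$
We claim that
$$z_j^{\nu+2s-\ell}(a)\le t_j\le z_j^{\nu+\ell}(a).\tag{13}$$
For $\ell=2s$ this follows from (11), since $h_t$ and $x^s/h_t$ are nondecreasing and $x^s\phi_\nu=\phi_{\nu+2s}$.

*Step 3: proof of (13) for the smaller shifts.* In this case $\eta<1$ and $s\ge2$. Write
$$t=t_j,\qquad\bar\nu=\nu+s-1,\qquad H(x)=\sum_k\frac x{x-a_k}.$$
The polynomials of degree less than $m+s$ whose $m$ integrals against $\phi_\nu$ vanish form a space of dimension $s$. The brackets in (10) with $\deg v<s$ fill this space, since the bracket has degree $m+\deg v$. By (12), some $v\ne0$ of degree less than $s$ therefore satisfies
$$q_j(x)(x^s-t^s)=\chi(x)\big[(\nu+H(x))v(x)+2xv'(x)\big].$$

Evaluate this at $x_l=te^{2\pi\mathrm il/s}$ for $0\le l<s$, and put $U_l=v(x_l)$. We obtain
$$(\bar\nu+H(x_l))U_l=-(EU)_l,\tag{14}$$
where $E$ represents the operator $2xD-(s-1)$ in these coordinates. The matrix $E$ is diagonal in the Fourier basis, with eigenvalues $2k-s+1$ for $0\le k<s$. So $\|E\|\le s$. Since $E$ is circulant with trace zero, its diagonal vanishes.

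We show that $|\bar\nu+H(x_l)|\ge2s/\eta$ for $l\ne0$. By conjugation, take $x_l=te^{\mathrm i\theta}$ with $2\pi/s\le\theta\le\pi$. If $\operatorname{Re}H(x_l)\ge-\nu/2$, the modulus is at least $\nu/2\ge2s/\eta$.

Otherwise, note that a term of $H(x_l)$ has negative real part only if $a_k>t$ and $\theta<\pi/2$. So $\sin\theta\ge4/s$, and Cauchy–Schwarz gives
$$\frac{\nu^2}4\le\Big(\sum_{a_k>t}\frac t{|x_l-a_k|}\Big)^2\le m\sum_k\frac{ta_k}{|x_l-a_k|^2}=\frac{m\,|\operatorname{Im}H(x_l)|}{\sin\theta}.$$
Thus $|\operatorname{Im}H(x_l)|\ge\nu^2/(ms)\ge2s/\eta$, as claimed.

Let $U'=(U_l)_{l\ne0}$. By (14), $\|U'\|\le\frac\eta2\|U\|$. Hence $\|U'\|\le\eta|U_0|$ and $U_0\ne0$. Since $E_{00}=0$, the case $l=0$ of (14) now gives $|\bar\nu+H(t)|\le\eta s$. Therefore
$$\nu+2s-\ell\le-H(t)\le\nu+\ell.$$
The function $-H$ increases on $I_j$ and takes the value $\nu'$ at $z_j^{\nu'}(a)$. This proves (13).

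*Step 4: majorization.* Let $(f,\mu)$ be either $(x^s,\phi_\nu)$ or $(-x^{-s},\phi_{\nu+2s})$, and let $r$ be $r^\nu(a)$ or $r^{\nu+2s}(a)$ respectively. In both cases $f$ is increasing, and (12) says that
$$\int_{I_k}q_j\,(f-f(t_j))\,\mu=0.\tag{15}$$

By Step 1, the coefficient of $x^{m-1}$ in a polynomial $q$ of degree less than $m$ equals $\sum_k\beta_k\int_{I_k}q\mu$ for certain constants $\beta_k$. Test this on the monic $q$ of degree $m-1$ whose integrals vanish except over $I_k$. That polynomial has one zero in each other interval, so $\beta_k$ has sign $(-1)^{k-1}$.

Define $B_{kj}=\beta_k\int_{I_k}q_j\mu$. Every column of $B$ sums to $1$.

For $k\ne j$, the function $\beta_kq_j(f-f(t_j))$ changes sign once on $I_k$, from negative to positive. Its integral against $\mu$ is zero by (15). Multiplying it by the decreasing function $1/(f-f(t_j))$ shows that $B_{kj}\le0$.

For large $c$, the matrix $I-B/c$ is thus nonnegative, with column sums $1-1/c$. The Neumann series shows that $B^{-1}$ exists and is entrywise nonnegative.

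The density of $r$ is proportional to $\det[q_j(x_k)]\prod_k\mu(x_k)$. Integrating row by row and using (15) and Cramer's rule gives
$$\mathbb Ef(r_k)=\sum_jW_{kj}f(t_j),\qquad W_{kj}=B_{kj}(B^{-1})_{jk}.$$
All rows and columns of $W$ sum to $1$, and its off-diagonal entries are nonpositive. For $i<m$, the blocks $k\le i<j$ and $j\le i<k$ therefore have the same total $-\kappa\le0$. Hence
$$\sum_{k\le i}\big(\mathbb Ef(r_k)-f(t_k)\big)=\sum_{k\le i<j}W_{kj}f(t_j)-\sum_{j\le i<k}W_{kj}f(t_j)\ge\kappa\big(f(t_i)-f(t_{i+1})\big)\ge0.$$
The sum over all $k$ is zero, so the sums over $k\ge i$ are nonpositive. Use the sums over $k\ge i$ for $f=x^s$ and those over $k\le i$ for $f=-x^{-s}$. With (13), this proves the lemma. ∎

## Appendix 4: Proof of Theorem 4

*Step 1: concavity.* With powers of vectors taken entrywise, define
$$F^+_{i,\nu}(b)=\sum_{j\ge i}z_j^\nu(b^{1/s})^s,\qquad F^-_{i,\nu}(b)=\sum_{j\le i}z_j^\nu(b^{-1/s})^{-s}.$$
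For $F^-$ we take $b>0$, and $i<m$ if $\nu=0$. Both functions are symmetric and nondecreasing in $b$.

They are also concave. Epstein's theorem [18] states that $A\mapsto\operatorname{tr}(Z^TA^{1/s}Z)^s$ is concave on positive semidefinite matrices, for every $s\ge1$ and every matrix $Z$. Take $A=\operatorname{diag}(b)$, and let $C$ be the matrix defining $z^\nu$. By Cauchy interlacing,
$$F^+_{i,\nu}=\min_V\operatorname{tr}(V^TCA^{1/s}CV)^s,\qquad F^-_{i,\nu}=\min_V\operatorname{tr}(V^TCA^{-1/s}CV)^{-s}.$$
In the first formula $V$ has $m-i+1$ orthonormal columns. In the second it has $i$, and $CV$ has full column rank.

By the Gauss–Markov theorem, $(V^TCA^{-1/s}CV)^{-1}$ is the least of the matrices $Z^TA^{1/s}Z$ with $V^TCZ=I$, in the semidefinite order. So both functions are minima of concave functions.

We use the following standard fact [20, Ch. 3]. Suppose that, for every $k$, the sum of the $k$ smallest entries of $b$ is at most that of $b'$. Then $F(b)\le F(b')$ for every symmetric, concave, nondecreasing $F$.

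*Step 2: corners.* Fix $n_0>N+M+2s$. Conjugate the $n_0\times n_0$ matrix $\operatorname{diag}(n_0\lambda_1,\dots,n_0\lambda_N,0,\dots,0)$ by a Haar orthogonal matrix. Let $Y(n)$ list the eigenvalues of its leading $n\times n$ corner in decreasing order.

Each corner is orthogonally invariant. So, given $Y(n)$, the vector $(Y(n-1),0)$ has the law of $r^0(Y(n))$.

Let $c^\pm(n)$ list, in decreasing order, the $n\pm\ell$ zeros of
$$D^{n_0-n}\Big[x^{n_0\pm\ell-N}\prod_k(x-n_0\lambda_k)\Big].$$
Exactly $\min(R,n\pm\ell)$ of them are positive, and $(c^\pm(n-1),0)=z^0(c^\pm(n))$.

We prove by downward induction, for $M\le n\le n_0$, that
$$\sum_{j\ge i}\mathbb EY_j(n)^s\le\sum_{j\ge i}c_j^+(n)^s,\qquad\sum_{j\le i}\mathbb EY_j(n)^{-s}\le\sum_{j\le i}c_j^-(n)^{-s}.\tag{16}$$
The first inequality is for all $i$, and the second for $i\le\min(R,n-\ell)$. Both are equalities at $n=n_0$.

For the first, pad $Y(n)$ with zeros to length $n+\ell$. Apply Lemma 3 with $m=\min(R,n)$ and $\nu=n-m$, then Jensen's inequality, then the induction hypothesis and the standard fact:
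$$\sum_{j\ge i}\mathbb EY_j(n-1)^s\le\mathbb EF^+_{i,0}(Y(n)^s)\le F^+_{i,0}(\mathbb EY(n)^s)\le F^+_{i,0}(c^+(n)^s)=\sum_{j\ge i}c_j^+(n-1)^s.$$

For the second, put $m=\min(R,n-\ell)$. Setting $Y_j(n)=0$ for $j>m$ can only lower the next eigenvalues. Apply Lemma 3 with $\nu=n-m-2s\ge0$. For $i\le\min(R,n-1-\ell)$ it gives
$$\sum_{j\le i}\mathbb EY_j(n-1)^{-s}\le\mathbb EF^-_{i,\,n-m-\ell}\big(Y_1(n)^{-s},\dots,Y_m(n)^{-s}\big).$$
By Jensen's inequality and the induction hypothesis, the right side is at most
$$F^-_{i,\,n-m-\ell}\big(c_1^-(n)^{-s},\dots,c_m^-(n)^{-s}\big)=\sum_{j\le i}c_j^-(n-1)^{-s}.$$

For the smaller shifts in Theorem 4, both applications have $m=R$ and $\nu\ge\nu_0$. So the hypothesis of Lemma 3 holds at every step, and (16) follows.

*Step 3: the limit.* Let $n_0\to\infty$. A fixed $M\times N$ block of the Haar matrix, multiplied by $\sqrt{n_0}$, converges in law to a standard Gaussian matrix. Hence $Y(M)\to M\xi$ in law.

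In the monic polynomial with zeros $c^\pm(M)$, the coefficient of $x^{M\pm\ell-k}$ is
$$(-1)^ke_k(\lambda)\,\frac{(M\pm\ell)!}{(M\pm\ell-k)!}\cdot\frac{n_0^k\,(n_0\pm\ell-k)!}{(n_0\pm\ell)!}.$$
The last factor tends to $1$, so $c^\pm(M)\to g(M\pm\ell)$. Fatou's lemma turns (16) into (4) and (5). ∎

## Appendix 5: Proofs of Theorems 1–3

Write $g_j^\pm=g_j(M\pm\ell)$.

*Proof of Theorem 1.* Let $(s,\ell)$ be any pair allowed in Theorem 4 with $\ell\le M-K$. Apply summation by parts to (4) with the nondecreasing weights $(g^+_{\min(j,K)})^{-s}$, and to (5) with the nonincreasing weights $(g_j^-)^s$. This gives
$$\mathbb E\sum_{j\le K}\Big(\frac{M\xi_j}{g_j^+}\Big)^s\le K+\sum_{j>K}\Big(\frac{g_j^+}{g_K^+}\Big)^s=:S,\qquad\mathbb E\sum_{j\le K}\Big(\frac{g_j^-}{M\xi_j}\Big)^s\le K.$$

We claim that $S\le8K_*$. Always $S\le M+\ell\le2M$, which suffices if $K>M/4$ or $K_*=M$. Otherwise (3) gives $g_K^+\ge(M+\ell)\lambda_K/4$. The zeros of $p_n$ sum to $ne_1(\lambda)$, so (6) gives $\sum_{j>K}g_j^+\le(M+\ell)\sum_{k>K}\lambda_k$. Since $s\ge1$, we get $S\le4K_*$.

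Markov's inequality now shows that, outside an event of probability at most $9K_*e^{-L}=\delta$,
$$e^{-L/s}g_j^-\le M\xi_j\le e^{L/s}g_j^+\qquad(j\le K).$$
By Lemma 2, on the same event,
$$\max_{j\le K}\Big|\ln\frac{\xi_j}{\gamma_j}\Big|\le\frac Ls+\frac\ell{(\sqrt{M-\ell}-\sqrt{K-1})^2}.\tag{17}$$

Put $\Delta=\sqrt M-\sqrt K-3\sqrt L$, $s=\lceil\Delta\sqrt{L/2}\rceil$ and $\ell=2s$. Since $L>2$, we have $\ell\le\sqrt{2L}(\Delta+1)\le\sqrt{2LM}<M$. Therefore
$$\sqrt{M-\ell}\ge\sqrt M-\sqrt{2L}\ge\sqrt K+\Delta+1.$$
So $\ell\le M-K$, and each term on the right of (17) is at most $\sqrt{2L}/\Delta$. ∎

*Proof of Theorem 2.* Fix $i\le\bar R$ with $d=M-i+1\ge9L$. Take $s=\lceil\sqrt{Ld}/4\rceil$ and $\ell=2s$. Since $\sqrt{Ld}\ge3L>4$, we have $\ell=\theta\sqrt{Ld}$ with $\frac12\le\theta\le1$. In particular $\ell\le d/3$.

By (4) and (5),
$$\mathbb E(M\xi_i/g_i^+)^s\le2\bar R,\qquad\mathbb E\big(g_i^-/(M\xi_i)\big)^s\le\bar R.$$
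Markov's inequality and Lemma 2 show that, outside an event of probability at most $3\bar Re^{-L}$,
$$\Big|\ln\frac{\xi_i}{\gamma_i}\Big|\le\frac Ls+\frac{\pi\ell}{d-\ell}\le\Big(\frac2\theta+\frac{3\pi\theta}2\Big)\sqrt{\frac Ld}\le7\sqrt{\frac Ld}.$$
A union bound over $i$ completes the proof. ∎

*Proof of Theorem 3.* Here $R=K_*=K$, and $L=\ln(9K/\delta)\sim\ln(K/\delta)$.

For the upper bound, take $s=\lceil\sqrt{ML}\rceil$. Then $s=o(M)$ and $Ks^2=o(M^2)$. So Theorem 4 allows $\ell=(1+o(1))s$, and the right side of (17) is $(2+o(1))\sqrt{L/M}$.

For the lower bound, fix $M$ and $K$, take $\Sigma=\operatorname{diag}(t,t^2,\dots,t^K,0,\dots,0)$, and let $t\to0$. Almost surely, each $\xi_i/\lambda_i$ with $i\le K$ stays bounded away from $0$ and $\infty$, so $e_i(\xi)\sim\xi_1\cdots\xi_i$.

By Cauchy–Binet, $\prod_{j\le i}(M\xi_j/\lambda_j)$ then tends to the Gram determinant of the first $i$ columns of $\sqrt M\Phi$. So $M\xi_i/\lambda_i$ tends to the squared distance of the $i$th column from the span of the earlier ones. These limits $V_i$ are independent chi-square variables with $d_i=M-i+1$ degrees of freedom. Their joint law is continuous, so probabilities of boxes converge uniformly over all boxes.

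Fix $0<\theta<1$ and let $\epsilon=2\theta\sqrt{\ln(K/\delta)/M}$. Then $\epsilon\to0$, $M\epsilon^2\to\infty$ and $d_i\sim M$. The moderate deviation theorem [21, §3.7] shows that each of the two events $\pm\ln(V_i/d_i)>\epsilon$ has probability
$$\exp\big(-(1+o(1))M\epsilon^2/4\big)=(\delta/K)^{\theta^2+o(1)},$$
uniformly in $i\le K$. This is eventually at least $2\delta/K$.

Any interval of length $2\epsilon$ for $\ln V_i$ excludes one of the two events. So every product of $K$ such intervals has probability at most
$$(1-2\delta/K)^K\le e^{-2\delta}<1-\delta.$$
For small $t$, no choice of $c_1,\dots,c_K$ therefore achieves error $\epsilon$. Letting $\theta\uparrow1$ proves the theorem. ∎
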